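# The Statistical Price of Reducing Churn by Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling from a deployed model is a standard way to limit the churn of its successor. Jiang et al. (2022) justified this practice by showing that it is equivalent to churn-constrained training. We show that both procedures can be far from statistically optimal when the churn budget is small. We consider binary labels, squared or cross-entropy loss, and convex classes whose predictions are bounded away from 0 and 1.

For every infinite-dimensional class of this kind with distribution-free uniform convergence, we construct well-specified problems on which every empirical minimizer of the distillation loss either exceeds the budget or obtains an arbitrarily small share of the available improvement. On the same problems, mixing predictions instead of labels obtains almost all of it.

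When the fat-shattering dimension is of order $\gamma^{-q}$ and the budget $\epsilon$ is below a small multiple of $n^{-2/(2+q)}$, we determine the well-specified minimax excess risk, $\sqrt\epsilon\,n^{-1/(2+q)}$. Distillation pays at least order $\sqrt\epsilon\min\{1,\epsilon^{-q/4}n^{-1/2}\}$ in the worst case, however it is tuned. For $q<2$, this second rate is exactly the agnostic minimax rate.

## 1 Introduction

A team that replaces a production model wants the new model to be more accurate, and also wants its predictions to stay close to the old ones. The change in predictions is called churn. Jiang et al. (2022) formalize the task as minimizing risk subject to a churn budget $\epsilon$. Their solution is to train a student on a mixture of the observed labels and the old model's predictions.

For a convex class, they bound the excess risk by a multiple of $(1+2B/\epsilon)(\Delta_R+\Delta_C+B/L)$, at churn $\epsilon+\Delta_C$. Here $B$ bounds the loss, $L$ is the number of students trained, and $\Delta_R,\Delta_C$ are the generalization errors of risk and churn. This guarantee becomes vacuous once the budget is smaller than the estimation error of a freshly trained model. Yet budgets of that size are the ones needed to suppress the churn caused by retraining itself.

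We ask what the best possible guarantee is in this regime, and whether distillation attains it. In general it does not. Giving the observed labels weight $\lambda$ scales both their signal and their noise by $\lambda$, while the model class stays the same size. A class that is too rigid to fit the original noise may fit the scaled noise easily. The student then spends its budget on noise.

We work with binary labels, squared or cross-entropy loss, and convex classes with predictions bounded away from 0 and 1. We prove the following.

- **A lower bound for distillation.** Even when the class contains the truth, the worst-case excess risk of distillation is at least of order $\sqrt{\epsilon k/n}$ for small budgets. Here $k$ is the fat-shattering dimension at a scale of order $\sqrt\epsilon$, capped at order $n$, and is assumed to exceed a constant (Theorem 2). The bound holds for all mixing coefficients at once. It separates distillation from prediction mixing on every infinite-dimensional class with distribution-free uniform convergence (Corollary 5).
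- **The optimal rates.** For fat-shattering dimension of order $\gamma^{-q}$ and budgets below the usual estimation error, we find the minimax excess risk up to constants (Theorem 7). We do so for all $q>0$ in the well-specified case and for $q<2$ in the agnostic case. The two rates differ polynomially, although for $q<2$ they coincide in the absence of a churn constraint.
- **Hard churn.** For squared loss and classes that grow with $n$, an example shows an arbitrarily large gap in accuracy gain at a fixed budget on label disagreements (Proposition 8).

## 2 Related Works

**Prediction churn.** Milani Fard et al. (2016) reduce churn by modifying the training labels. Goh et al. (2016) and Cotter et al. (2019) impose an explicit constraint. The closest work is Jiang et al. (2022), whose formulation and Lagrangian identity we use throughout. We know of no earlier statistical lower bound for their problem.

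Combining the outputs of an old and a new model is not our idea. Adam et al. (2023) propose it for churn reduction and compare it with distillation experimentally. Tightening an empirical constraint to secure its population version is also standard (Rigollet and Tong, 2011).

**Distillation.** Its benefits have been explained through regularization (Mobahi et al., 2020) and variance reduction (Menon et al., 2021). For ridge regression on shared inputs, mixing labels and mixing predictions are the same operation (see Dang et al., 2026). We show that they differ sharply for minimization over a fixed class.

**Minimax rates.** Without a constraint, Rakhlin et al. (2017) show that well-specified and agnostic regression share the rate $n^{-2/(2+q)}$ when the entropy exponent $q$ is below 2. Empirical risk minimization is known to be suboptimal for some very large classes (Birgé and Massart, 1993) and some special convex sets (Chatterjee, 2014). Its behavior at low noise is governed by the tangent cone of the class (Oymak and Hassibi, 2016), which is the closest antecedent of our mechanism. In our setting the method itself creates the low-noise regime, and the loss occurs even for Lipschitz functions of one variable.

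## 3 Learning under a Churn Budget

Let $(x,y)\in\mathcal X\times\{0,1\}$ have input distribution $\mu$, and let $p(x)=\mathbf P(y=1\mid x)$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and make the usual measurability assumptions.

Fix $\tau\in(0,1/2)$. Throughout, $\mathcal H$ is a convex class of functions from $\mathcal X$ to $I=[\tau,1-\tau]$, and the base model $g\in\mathcal H$ is known. A problem $(\mu,p,g)$ is *well-specified* if $p\in\mathcal H$. In the *agnostic* setting $p$ is arbitrary.

The divergence is
$$d(u,v)=\int_u^v(r-u)\,w(r)\,dr,$$
where $w(r)=2$ for squared loss and $w(r)=1/(r(1-r))$ for cross-entropy. Risk and churn are
$$R(h)=\mathbf E\,d(y,h(x)),\qquad C(h)=\mathbf E\,d(g(x),h(x)).$$
Hats denote averages over $n$ i.i.d. examples. Put $\beta=1/(\tau(1-\tau))$. For both losses,
$$2\le w(v)\le\beta,\qquad (u-v)^2\le d(u,v)\le\beta(u-v)^2\qquad(u\in[0,1],\ v\in I).\tag{1}$$
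The lower bounds also hold for $v$ outside $I$.

The *gain* of $h$ is $G(h)=R(g)-R(h)$. The *available gain* is
$$G^*=\sup\{G(h):h\in\mathcal H,\ C(h)\le\epsilon\}.$$
The *excess risk* of $h$ is $G^*-G(h)$ if $C(h)\le\epsilon$, and is infinite otherwise. The *minimax excess risk* is the infimum of the bounds that some learner guarantees with probability $3/4$ on every problem in the setting. The learner knows $\mathcal H$, $g$ and $\epsilon$, and may output any function into $[0,1]$.

Points $a_1,\dots,a_k$ are *$\gamma$-shattered* if there are levels $s_j$ such that, for each $\omega\in\{\pm1\}^k$, some $h\in\mathcal H$ satisfies $\omega_j(h(a_j)-s_j)\ge\gamma$ for all $j$. The supremum of such $k$ is $\operatorname{fat}(\gamma)$. The *width* of the class is $\kappa=\sup_{x,h,h'}|h(x)-h'(x)|$.

### 3.1 Distillation Dilates the Class

For any $f$, write $f_\lambda=g+\lambda(f-g)$. Let $W$ be an antiderivative of $w$. The difference $d(u,v)-d(u,v')$ is affine in $u$, which gives
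$$\lambda R(h)+(1-\lambda)C(h)=\mathbf E\,d(p_\lambda,h)+\text{a term free of }h,\tag{2}$$
$$G(h)=\mathbf E\big[(y-g)(W(h)-W(g))\big]-C(h).\tag{3}$$
Identity (2) underlies Proposition 1 of Jiang et al. (2022). Both identities also apply to the empirical distribution.

Up to a constant, the loss on the mixed labels $\lambda y+(1-\lambda)g(x)$ is
$$\hat{\mathcal L}_\lambda(h)=\lambda\hat R(h)+(1-\lambda)\hat C(h).$$
We call $h\in\mathcal H$ a *$\zeta$-student* if $\hat{\mathcal L}_\lambda(h)\le\inf_{\mathcal H}\hat{\mathcal L}_\lambda+\zeta$ for some $\lambda\in[0,1]$. A *student* is a $0$-student.

Algorithm 1 of Jiang et al. trains students on the grid $\{\max(\epsilon/(\epsilon+2B),j/L):1\le j\le L\}$, where $B$ bounds $\hat R$ and $\hat C$ on $\mathcal H$. It then minimizes $\hat R$ subject to $\hat C\le\epsilon$ over their convex hull.

**Proposition 1.** *Every minimizer of $\hat R$ over $\{h\in\mathcal H:\hat C(h)\le\epsilon\}$ is a student. If $L\ge1+2B/\epsilon$, the algorithm of Jiang et al. returns a $(2B/L)$-student.*

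For squared loss and $\lambda>0$, the students with coefficient $\lambda$ are exactly the functions $f_\lambda$ for which $f$ is a least-squares fit to the original labels over
$$g+\lambda^{-1}(\mathcal H-g).$$
A smaller budget calls for a smaller $\lambda$, and hence for a fit over a larger class.

### 3.2 Two Alternatives

The first alternative trains without the teacher and mixes afterwards.

> **Algorithm A (Blending).** The inputs are a trained model $f:\mathcal X\to I$ and $n$ fresh unlabeled examples.
> 1. Set $\rho=10\sqrt{\beta\epsilon/n}$.
> 2. Return $f_\lambda$ for the largest $\lambda\in[0,1]$ with $\hat C(f_\lambda)+\lambda\rho\le\epsilon$.

Given a single sample, we train $f$ on one half and run Algorithm A on the other.

The second alternative is for the agnostic setting. For $b\in(0,1]$, let $h^b(x)$ be the point of $[g(x)-b,g(x)+b]$ nearest to $h(x)$.

> **Algorithm B (Clipping).** The inputs are $n$ labeled examples and a tolerance $\rho>0$.
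> 1. Call $(h,b)\in\mathcal H\times(0,1]$ admissible if $\hat C(h^b)+b\rho\le\epsilon$.
> 2. Return $h^b$ for an admissible pair that minimizes $\hat R(h^b)$ to within $\rho$.

## 4 Theoretical Guarantees

### 4.1 A Lower Bound for Distillation

**Theorem 2.** *For every $K\ge2$ there is $M=M(K,\tau,\kappa)$ with the following property. Suppose that the integers $k,n$ and the budget $\epsilon>0$ satisfy*
$$M\le k\le \frac nM,\qquad \epsilon\le\frac{k}{Mn},\qquad \operatorname{fat}(M\sqrt\epsilon)\ge2k+1.$$
*Then there is a well-specified problem with*
$$G^*\ge\frac1M\sqrt{\frac{\epsilon k}{n}}$$
*on which, with probability at least $0.9$, every $(\epsilon/M)$-student $h$ satisfies*
$$C(h)>K\epsilon\qquad\text{or}\qquad G(h)\le G^*/K.$$

The conclusion holds simultaneously for all $\lambda$ and all ways of breaking ties. It therefore survives tuning with full knowledge of the distribution.

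By Proposition 1, the theorem also covers explicitly constrained training, and the algorithm of Jiang et al. when $L\ge1+2BM/\epsilon$. Their own bound tends to zero only if $\epsilon L\to\infty$, so it calls for grids this fine.

### 4.2 Optimality and Feasibility of the Alternatives

**Theorem 3.** *For any problem and any $\epsilon>0$, with probability at least $0.98$, Algorithm A has churn at most $\epsilon$ and excess risk at most*
$$5\beta\sqrt\epsilon\,\|f-p\|+20\sqrt{\beta\epsilon/n}.$$

**Theorem 4.** *Let $0<q<2$ and $0<\epsilon\le1$. Suppose that the covering numbers of $\mathcal H$ satisfy*
$$\log N(s,\mathcal H,L_2(Q))\le As^{-q}\tag{4}$$
*for all $s>0$ and all finitely supported $Q$. There is $A'=A'(A,q,\tau)$ such that, for any problem, Algorithm B with $\rho=A'\epsilon^{1/2-q/4}n^{-1/2}$ has churn at most $\epsilon$ and excess risk at most $5\rho$, with probability at least $0.9$.*

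Both bounds improve as the budget shrinks. Comparing Theorems 2 and 3 gives a separation that needs no quantitative assumption on the class.

**Corollary 5.** *Suppose that $\mathcal H$ spans an infinite-dimensional space, and that $\sup_{\mathcal H}|R-\hat R|\to0$ in probability, uniformly over distributions. Fix $K\ge2$. For every large enough $n$, and every small enough $\epsilon$ depending on $n$, there is a well-specified problem with $G^*>0$ on which both statements below hold with probability at least $0.8$.*

1. *Blending an approximate empirical risk minimizer has churn at most $\epsilon$ and gain at least $(1-1/K)G^*$.*
2. *Every student with churn at most $K\epsilon$ has gain at most $G^*/K$.*

A blend of $g$ with a model trained at $\lambda=1$ is an ensemble of two students. Jiang et al. introduce ensembling for their analysis and omit it in practice. Corollary 5 shows that ensembling can be valuable. On these problems its value is lost when the weights are chosen by training loss over a fine grid.

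### 4.3 Minimax Rates

The next bound applies to all learners.

**Proposition 6.** *There is $M=M(\tau)$ such that the following holds whenever $1\le k\le n$ and $0<\epsilon\le k/(Mn)$. The minimax excess risk is at least $M^{-1}\sqrt{\epsilon k/n}$*

1. *in the agnostic setting, if $\operatorname{fat}(\sqrt\epsilon)\ge k$;*
2. *in the well-specified setting, if $\operatorname{fat}(\sqrt{k/n})\ge k$.*

The first condition measures the class at the scale of the budget. The second measures it at the scale of the estimation error.

**Theorem 7.** *Suppose that $\operatorname{fat}(\gamma)\asymp\gamma^{-q}$ as $\gamma\to0$, for some $q>0$. Put*
$$\delta_n=n^{-1/(2+q)},\qquad \psi_n(\epsilon)=\min\{1,\epsilon^{-q/4}n^{-1/2}\}.$$
*There is $c>0$ such that the following hold for all large $n$ and all $0<\epsilon\le c\,\delta_n^2$. All constants depend only on $\mathcal H$ and $\tau$.*

1. *The well-specified minimax excess risk is $\Theta(\sqrt\epsilon\,\delta_n)$, and blending a rate-optimal estimator attains it.*
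2. *On some well-specified problem, with probability at least $0.9$, every $(c\epsilon)$-student has excess risk $\Omega(\sqrt\epsilon\,\psi_n(\epsilon))$.*
3. *If $q<2$, the agnostic minimax excess risk is $\Theta(\sqrt\epsilon\,\psi_n(\epsilon))$.*

Distillation therefore misses the well-specified optimum by a factor of order at least
$$\min\big\{(\delta_n^2/\epsilon)^{q/4},\ 1/\delta_n\big\}.$$
For 1-Lipschitz functions on $[0,1]$ we have $q=1$. At $\epsilon=1/n$, the optimal excess risk is then of order $n^{-5/6}$, while distillation pays at least order $n^{-3/4}$.

Part 3 describes how far a guarantee in the agnostic setting of Jiang et al. can be improved in this regime, if the budget must be met. Algorithm B achieves order $\epsilon^{1/2-q/4}n^{-1/2}$, and keeping $g$ achieves order $\sqrt\epsilon$. No learner beats the smaller of the two by more than a constant factor.

## 5 An Example with Hard Churn

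The experiments of Jiang et al. measure accuracy and *hard churn*, the probability that the two models predict different labels. The separation can occur for these metrics as well, at a budget that does not shrink with $n$. Predictions are thresholded at $1/2$.

**Proposition 8.** *Use squared loss and fix $K\ge2$. There are constants $\alpha,\Gamma>0$, $\lambda_*\in(0,1)$ and an integer $m$, depending only on $K$, with the following property. For each $n=mk$ there are a convex class with values in $[1/8,7/8]$ and a well-specified problem such that, with probability tending to one as $k\to\infty$:*

1. *for every empirical risk minimizer $f$, the blend $f_{\lambda_*}$ has hard churn at most $\alpha$ and improves on the accuracy of $g$ by at least $\Gamma$;*
2. *every student with hard churn at most $K\alpha$ improves on the accuracy of $g$ by at most $\Gamma/K$.*

**Conclusion:** Distillation solves the empirical churn-constrained problem, but at small budgets the solution of that problem can overfit. The worst-case cost is polynomial for the classes in Theorem 7, and mixing predictions removes it in the well-specified setting. Our lower bound chooses the teacher and the distribution adversarially, and it concerns near-minimizers over a fixed class. It does not cover early stopping or regularization that is retuned with $\lambda$. We also leave open the general agnostic rate for $q\ge2$.

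**Reproducibility Statement:** The paper contains no experiments. The Appendix proves every result and states the external bounds that it uses.

## References

- G. Adam, B. Haibe-Kains, A. Goldenberg. Maintaining stability and plasticity for predictive churn reduction. arXiv:2305.04135, 2023.
- L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 1993.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- A. Cotter et al. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. *JMLR*, 2019.
- H. Dang, P. Patil, A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.
- G. Goh, A. Cotter, M. Gupta, M. Friedlander. Satisfying real-world goals with dataset constraints. *NeurIPS*, 2016.
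- H. Jiang, H. Narasimhan, D. Bahri, A. Cotter, A. Rostamizadeh. Churn reduction via distillation. *ICLR*, 2022. arXiv:2106.02654.
- A. K. Menon, A. S. Rawat, S. Reddi, S. Kim, S. Kumar. A statistical perspective on distillation. *ICML*, 2021.
- M. Milani Fard, Q. Cormier, K. Canini, M. Gupta. Launch and iterate: reducing prediction churn. *NeurIPS*, 2016.
- H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. *NeurIPS*, 2020.
- S. Oymak, B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*, 2016.
- A. Rakhlin, K. Sridharan, A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
- P. Rigollet, X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.
- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
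- A. van der Vaart, J. Wellner. A local maximal inequality under uniform entropy. *Electron. J. Statist.*, 2011.

## A Proofs

### A.1 Proof of Proposition 1

Both $\hat R$ and $\hat C$ are convex, and $\hat C(g)=0<\epsilon$. Lagrange duality gives the first claim.

For the second, we follow the multiplier argument of Jiang et al. Their grid contains $\lambda_1=\epsilon/(\epsilon+2B)$. Comparing the corresponding student $h_1$ with $g$ gives $\hat C(h_1)\le\lambda_1B/(1-\lambda_1)=\epsilon/2$.

By duality, the output $\hat h$ therefore minimizes some $\hat{\mathcal L}_\lambda$ over the convex hull, with either $\lambda=1$ or $\hat C(\hat h)=\epsilon$. In the second case, comparison with $h_1$ gives $(1-\lambda)\epsilon/2\le\lambda B$. In both cases $\lambda\ge\lambda_1$, so some grid point lies within $1/L$ of $\lambda$.

Changing the coefficient by at most $1/L$ changes the objective by at most $B/L$. The student at that grid point is thus within $2B/L$ of $\inf_{\mathcal H}\hat{\mathcal L}_\lambda$, and so is $\hat h$. ∎

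### A.2 Proof of Theorem 2

If $k$ points are $\gamma$-shattered with levels $s$, the restriction of $\mathcal H$ to them contains the cube $s+[-\gamma,\gamma]^k$. To see this, fix a point of the cube. The restriction meets every closed orthant with that vertex, and convex combinations match the coordinates of the vertex one at a time.

We need such a cube on which one further value stays fixed.

**Lemma 9.** *Suppose $\operatorname{fat}(\gamma)\ge2k+1$ and let $a_0\in\mathcal X$. There are $g\in\mathcal H$ and distinct points $a_1,\dots,a_k\ne a_0$ such that, for every $v\in[-\gamma,\gamma]^k$, some $h\in\mathcal H$ has $h(a_0)=g(a_0)$ and $h(a_j)=g(a_j)+v_j$ for all $j\ge1$.*

*Proof.* We use the colorful Helly argument on the line. Take $2k$ shattered points other than $a_0$ and split them into two groups of $k$. For each vertex of the first group's cube, consider the values $h(a_0)$ over all $h\in\mathcal H$ that realize this vertex. They form an interval. This gives a finite family of intervals, and the second group gives another. Because the full $2k$-dimensional cube is realized, every interval of one family meets every interval of the other.

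Suppose both families contain a disjoint pair, say $J_1<J_2$ and $J_1'<J_2'$. Then a point of $J_1\cap J_2'$ is both smaller and larger than a point of $J_2\cap J_1'$, which is impossible. So one family is pairwise intersecting and has a common point. Realize each vertex for that group with this value at $a_0$. Convex combinations give the whole cube, and we take $g$ at its center. ∎

We will choose $\eta\le1/2$ small in terms of $K,\tau,\kappa$, and then $M$ large. In this proof $\lesssim$ hides constants that depend only on $\tau$.

**The problem.** Choose $a_0$ where the values of $\mathcal H$ span more than $2\kappa/3$. Apply Lemma 9 with $\gamma=M\sqrt\epsilon$, and pick $h_1\in\mathcal H$ with $|h_1(a_0)-g(a_0)|\ge\kappa/3$. Set
$$\sigma=\sqrt{k/n},\qquad t=\eta\sigma,\qquad \theta=t(h_1-g),\qquad p=g+\theta\in\mathcal H.$$
Give $a_0$ mass $\mu_0=1-\eta^2$, and give each other $a_j$ mass $\mu_j=\eta^2/k$. From here on, a subscript $j\in\{0,\dots,k\}$ denotes a value at $a_j$. We have $|\theta|\le t$ and $\|\theta\|\ge t\kappa/4$.

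Let $s=\sqrt{\epsilon/\beta}/\|\theta\|$, which is at most 1 for large $M$. By (1), the model $g+s\theta\in\mathcal H$ has churn at most $\epsilon$. Since $w\ge2$,
$$G^*\ge\mathbf E\int_g^{g+s\theta}(p-r)w(r)\,dr\ge(2s-s^2)\|\theta\|^2\ge\frac{t\kappa}{4}\sqrt{\epsilon/\beta}.\tag{5}$$
For large $M$ this is the stated bound on $G^*$.

**The sample.** Let $N_j$ count the examples at $a_j$, and let $Z_j$ be the sum of their residuals $y-g_j$. Define
$$\hat\theta_j=Z_j/N_j,\qquad z_j=Z_j/(n\mu_j),\qquad \|u\|_n^2=\frac1n\sum_jN_ju_j^2,$$
with $0/0=0$. We claim that the following hold together with probability at least $0.9$:

- (a) $N_0\ge n/4$ and $|\hat\theta_0|\le2t$;
- (b) $\|z\|\le18\sigma$;
- (c) $\|\hat\theta\|_n^2\ge\sigma^2/(4\beta)$;
- (d) some $\bar\theta$ has $\bar\theta_0=0$, $\max_j|\bar\theta_j|\le2\sigma/\eta^2$ and $\|\hat\theta-\bar\theta\|_n\le51t$.

By Chebyshev's inequality, (a) fails with probability at most $4/n+1/(\eta^2k)$.

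For (b), we have $\mathbf Ez_j=\theta_j$ and $\operatorname{Var}z_j\le1/(n\mu_j)$. Thus $\mathbf E\|z\|^2\le t^2+(k+1)/n\le3\sigma^2$, and (b) fails with probability at most $0.01$.

For (c), let $m=\eta^2n/k\ge\eta^2M$ be the expected count at each $a_j$ with $j\ge1$. Note that $mt^2=\eta^4\le1$. Given the counts, the variables $V_j=N_j\hat\theta_j^2$ are independent. When $N_j\ge1$,
$$\mathbf E[V_j\mid N]=p_j(1-p_j)+N_j\theta_j^2\ge1/\beta,\qquad \mathbf E[V_j^2\mid N]\le8(1+N_j^2t^4).$$
The second bound uses that a binomial variable with $N_j$ trials has fourth central moment at most $N_j^2$. Since $\mathbf EN_j^2\le2m^2$, we get $\mathbf EV_j^2\le24$.

With probability at least $1-2e^{-m}$, at least half of the counts $N_1,\dots,N_k$ are positive. With probability at least $1-384\beta^2/k$, the sum $\sum_{j\ge1}V_j$ is within $k/(4\beta)$ of its conditional mean. These two events imply (c).

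For (d), set $\bar\theta_j=\hat\theta_j$ if $j\ge1$, $N_j\ge m/2$ and $V_j\le\eta^{-2}$. Set $\bar\theta_j=0$ otherwise. Then $\bar\theta_j^2\le2/(\eta^2m)=2\sigma^2/\eta^4$. For $j\ge1$ and large $M$,
$$\mathbf E\big[V_j\mathbf 1\{V_j>\eta^{-2}\}\big]\le24\eta^2,\qquad \mathbf E\big[V_j\mathbf 1\{N_j<m/2\}\big]\le\mathbf P(N_j<m/2)\le\frac4m\le\eta^2.$$
The coordinates $j\ge1$ therefore contribute at most $25t^2$ to $\|\hat\theta-\bar\theta\|_n^2$ in expectation, and at most $2500t^2$ with probability at least $0.99$. Together with (a), this gives (d).

For large $M$ the failure probabilities sum to less than $0.1$. Fix a sample satisfying (a)–(d).

**Comparison models.** By the empirical form of (2), $\hat{\mathcal L}_\lambda$ differs by a constant from
$$F_\lambda(h)=\frac1n\sum_jN_j\,d(g_j+\lambda\hat\theta_j,\,h_j).$$
Put $\lambda_0=150\beta^2\sqrt{K\epsilon}/\sigma$ and $\zeta=\epsilon/M$. For large $M$,
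$$\lambda_0\le1,\qquad \lambda_0\max_j|\bar\theta_j|\le M\sqrt\epsilon,\qquad \zeta\le(\lambda_0t)^2.$$
For each $\lambda\le\lambda_0$, Lemma 9 supplies $v^\lambda\in\mathcal H$ equal to $g+\lambda\bar\theta$ on the support of $\mu$. By (1) and (d),
$$F_\lambda(v^\lambda)+\zeta\le(51^2\beta+1)(\lambda_0t)^2.\tag{6}$$
Now let $h$ be a $\zeta$-student with coefficient $\lambda$, and put $u=h-g$.

**Large coefficients exceed the budget.** Suppose $\lambda>\lambda_0$. Define
$$T(h)=\sum_j\mu_jz_j\big(W(h_j)-W(g_j)\big).$$
The empirical form of (3) gives $\hat{\mathcal L}_\lambda(g)-\hat{\mathcal L}_\lambda(h)=\lambda T(h)-\hat C(h)$. Comparing $h$ with $v=v^{\lambda_0}$ and using $\hat C(h)\ge0$, we obtain
$$T(h)\ge T(v)-\frac{\hat C(v)+\zeta}{\lambda_0}=\frac{F_{\lambda_0}(g)-F_{\lambda_0}(v)-\zeta}{\lambda_0}.$$
By (1) and (c), $F_{\lambda_0}(g)\ge\lambda_0^2\sigma^2/(4\beta)$. Since $t=\eta\sigma$, inequality (6) gives $T(h)\ge\lambda_0\sigma^2/(8\beta)$ for small $\eta$.

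On the other hand, (1) and (b) give $T(h)\le\beta\|z\|\|u\|\le18\beta\sigma\sqrt{C(h)}$. Hence
$$\sqrt{C(h)}\ge\frac{\lambda_0\sigma}{144\beta^2}>\sqrt{K\epsilon}.$$

**Small coefficients gain little.** Suppose $\lambda\le\lambda_0$ and $C(h)\le K\epsilon$. By (1) and (6),
$$\|u-\lambda\hat\theta\|_n^2\le F_\lambda(h)\lesssim(\lambda_0t)^2.$$
With (a), this gives $|u_0|\le\lambda|\hat\theta_0|+2\|u-\lambda\hat\theta\|_n\lesssim\lambda_0t\lesssim\eta\sqrt{K\epsilon}$. The other points have total mass $\eta^2$, so (3) and Cauchy–Schwarz give
$$G(h)\le\beta t\,\mathbf E|u|\le\beta t\big(|u_0|+\eta\|u\|\big)\lesssim\eta t\sqrt{K\epsilon}.$$
By (5), $G(h)/G^*\lesssim\eta\sqrt K/\kappa$. This is at most $1/K$ when $\eta$ is a small enough multiple of $\kappa K^{-3/2}$. ∎

### A.3 Proof of Theorem 3

The functions $c(\lambda)=C(f_\lambda)$ and $\hat c(\lambda)=\hat C(f_\lambda)$ are continuous and nondecreasing, and they vanish at zero. Since $d(g,f_\lambda)\le\beta\lambda^2$, we have $\operatorname{Var}\hat c(\lambda)\le\beta\lambda^2c(\lambda)/n$.

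Let $\lambda_+$ be the largest $\lambda\in[0,1]$ with $c(\lambda)\le\epsilon$. Let $\lambda_->0$ be the largest with $c(\lambda)+2\lambda\rho\le\epsilon$. By Chebyshev's inequality, $|\hat c-c|\le\lambda\rho$ at both points with probability at least $0.98$. We work on this event and let $\lambda$ be the selected value.

The point $\lambda_-$ passes the algorithm's test, so $\lambda\ge\lambda_-$. If $\lambda_+<1$, then $\hat c(\lambda_+)+\lambda_+\rho\ge\epsilon$, so no larger value passes. Hence $\lambda\le\lambda_+$ and the output is feasible.

Also, either $\lambda=1$ or $c(\lambda)+2\lambda\rho\ge\epsilon$. Put $\delta=\|f-p\|$. For any feasible $h\in\mathcal H$, identity (2) gives
$$\lambda\big(R(f_\lambda)-R(h)\big)\le\mathbf E\,d(p_\lambda,f_\lambda)+(1-\lambda)(\epsilon-c(\lambda))\le\beta\lambda^2\delta^2+2\lambda\rho.$$

If $\|f-g\|\ge\delta$, then $\lambda\delta\le\|f_\lambda-g\|\le\sqrt\epsilon$. The excess risk is then at most $\beta\delta\sqrt\epsilon+2\rho$.

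Otherwise $\|p-g\|\le2\delta$. By (3), $G^*\le2\beta\delta\sqrt\epsilon$ and $-G(f_\lambda)\le2\beta\delta\sqrt\epsilon+c(\lambda)$. Finally, $c(\lambda)\le\min\{\epsilon,\beta\delta^2\}\le\beta\delta\sqrt\epsilon$. ∎

### A.4 Proof of Theorem 4

We use Theorem 2.1 of van der Vaart and Wellner (2011) with a constant envelope. If every $\varphi\in\mathcal F$ satisfies $|\varphi|\le U$ and $\mathbf E\varphi^2<s^2<U^2$, then, up to a universal constant,
$$\mathbf E\sup_{\mathcal F}|\hat{\mathbf E}\varphi-\mathbf E\varphi|\lesssim\frac J{\sqrt n}+\frac{UJ^2}{s^2n},\qquad J=\sup_Q\int_0^s\sqrt{1+\log N(r,\mathcal F,L_2(Q))}\,dr.\tag{7}$$
Below, constants depend only on $A,q,\tau$.

**Uniform deviations.** Put $\rho_0=\epsilon^{1/2-q/4}n^{-1/2}$. Let $\mathcal V$ consist of the pairs $(h,b)$ with $0<b\le\min\{1,\epsilon/\rho_0\}$ and $C(h^b)\le\epsilon$. For each such pair, put both functions
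$$d(g,h^b)/b\qquad\text{and}\qquad d(y,h^b)-d(y,g)$$
in $\mathcal F$. By (1), each is bounded in absolute value by $\beta|h^b-g|$. Each therefore has second moment at most $\beta^2\epsilon$ and absolute value at most $\beta\epsilon/\rho_0$.

Both functions are $\beta$-Lipschitz in $h(x)$ and in $b$. For the second, this holds because the loss is $\beta$-Lipschitz on $I$. For the first, the derivative in $h(x)$ is $(h-g)w(h)/b$ when $|h-g|<b$, and zero when $|h-g|>b$. Its derivative in $b$ is
$$w(h^b)\mathbf 1\{|h-g|>b\}-d(g,h^b)/b^2,$$
a difference of two numbers in $[0,\beta]$.

Covering $\mathcal H$ and $(0,1]$ separately gives $1+\log N(r,\mathcal F,L_2(Q))\lesssim r^{-q}$ for $r\le2\beta$. Take $s=2\beta\sqrt\epsilon$, so that $J\lesssim\sqrt n\rho_0$.

If $\rho_0\le\sqrt\epsilon$, take $U=3\beta\epsilon/\rho_0$. The right side of (7) is then $O(\rho_0)$. If $\rho_0>\sqrt\epsilon$, every function in $\mathcal F$ is bounded by $\beta\rho_0$, so the left side is $O(\rho_0)$ directly.

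By Markov's inequality, for large enough $A'\ge1$, with probability at least $0.9$,
$$|\hat C(h^b)-C(h^b)|\le b\rho,\qquad|\hat G(h^b)-G(h^b)|\le\rho\qquad\text{for all }(h,b)\in\mathcal V.\tag{8}$$

**Feasibility.** An admissible pair has $b\le\epsilon/\rho$. Suppose that $C(h^b)>\epsilon$. By continuity, some $b'\in(0,b)$ has $C(h^{b'})=\epsilon$. Then $(h,b')\in\mathcal V$, and (8) gives
$$\hat C(h^b)\ge\hat C(h^{b'})\ge\epsilon-b'\rho>\epsilon-b\rho.$$
This contradicts admissibility. So every admissible pair belongs to $\mathcal V$.

**Optimality.** Let $h\in\mathcal H$ be feasible. Take the largest $b\in(0,1]$ with $C(h^b)+2b\rho\le\epsilon$. This pair lies in $\mathcal V$ and is admissible by (8).

If $b=1$, then $h^b=h$. Otherwise $C(h^b)=\epsilon-2b\rho$. The mixed target $p_b$ lies in $[g-b,g+b]$, so $d(p_b,h^b)\le d(p_b,h)$ pointwise. Identity (2) with coefficient $b$ gives
$$b\big(R(h^b)-R(h)\big)\le(1-b)\big(C(h)-C(h^b)\big)\le2b\rho.$$
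In both cases $R(h^b)\le R(h)+2\rho$. By (8), approximate empirical minimization loses at most a further $3\rho$. ∎

### A.5 Proof of Corollary 5

For every $r$, the class has $r$ linearly independent differences, and these remain independent on some $r$ points. The restriction of $\mathcal H$ to those points is convex and full-dimensional, so it contains a cube. Thus $\operatorname{fat}(\gamma)\to\infty$ as $\gamma\to0$.

Take $k=\lfloor n/M\rfloor$ in Theorem 2. Its conditions hold for large $n$ and all sufficiently small $\epsilon$. It gives the second claim, together with $G^*\ge c_0\sqrt\epsilon$ for some $c_0>0$ independent of $n$ and $\epsilon$.

Let $f$ minimize the empirical risk on half of the sample to within $1/n$. By uniform convergence, $\|f-p\|^2\le R(f)-R(p)=o(1)$ with probability at least $0.99$, uniformly over well-specified problems. Theorem 3 then gives excess risk $o(1)\sqrt\epsilon$, which is at most $G^*/K$ for large $n$. A union bound completes the proof. ∎

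### A.6 Proof of Proposition 6

We use Assouad's method. Let $\mu$ be uniform on the $k$ shattered points, and let $g$ be the center of their cube. Put $t=(\tau/10)\sqrt{k/n}$. For large $M$ we have $\sqrt\epsilon\le t$. For $\omega\in\{\pm1\}^k$, take $p=g+t\omega$ on these points. Its values lie in $[\tau/2,1-\tau/2]$, and in case 2 it extends to a member of $\mathcal H$.

Since $C(p)\ge t^2\ge\epsilon$, some $\lambda\in(0,1]$ has $C(p_\lambda)=\epsilon$. The lower bound in (1) gives $\lambda t\le\sqrt\epsilon$. In both cases $p_\lambda$ therefore extends to a member of $\mathcal H$. The upper bound in (1) now gives $\lambda t\ge\sqrt{\epsilon/\beta}$.

For an output $h$, let $e$ be the fraction of the points at which the sign of $h-g$ differs from $\omega$. If $h$ is feasible, (2) implies
$$R(h)-R(p_\lambda)\ge\frac{\mathbf E\,d(p_\lambda,h)}{\lambda}\ge\lambda t^2e\ge te\sqrt{\epsilon/\beta}.\tag{9}$$

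If two sign vectors differ in one coordinate, the KL divergence between their sample laws is at most $(n/k)\cdot16t^2/\tau\le0.08$. By Pinsker's inequality, their total variation distance is at most $0.2$. For uniformly random $\omega$, every learner thus has $\mathbf Ee\ge0.4$, and hence $\mathbf P(e\ge0.1)\ge1/3$.

The last inequality holds for some fixed $\omega$. On that problem, with probability at least $1/3$, the output is infeasible or, by (9), has excess risk at least $t\sqrt{\epsilon/\beta}/10$. ∎

### A.7 Proof of Theorem 7

We use two published results.

- Rudelson and Vershynin (2006, Theorem 1.3). Suppose that $\operatorname{fat}(a\gamma)\le\operatorname{fat}(\gamma)/2$ for some $a>1$ and all $\gamma>0$. Then $\sup_Q\log N(s,\mathcal H,L_2(Q))\le C_a\operatorname{fat}(c_0s)$, where $c_0>0$ is absolute.
- Rakhlin et al. (2017, Theorem 2(ii)). Under (4), for any $q>0$, there is an estimator with $\mathbf E\|f-p\|^2=O(\delta_n^2)$ on every well-specified problem. The constant depends only on $A$ and $q$.

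The hypothesis of the first result holds for large $a$, because $\operatorname{fat}(\gamma)\asymp\gamma^{-q}$ near zero and $\operatorname{fat}(\gamma)=0$ for $\gamma>1/2$. Hence (4) holds.

**Upper bounds.** Project the estimator $f$ onto $I$, which does not increase its error. Markov's inequality and Theorem 3 give the upper bound in part 1. For part 3, use Theorem 4 when $\psi_n(\epsilon)<1$. Otherwise return $g$, whose excess risk is at most $\beta\sqrt\epsilon$ by (3).

**Lower bounds.** Note that $n\delta_n^2=\delta_n^{-q}\to\infty$. For part 1, take $k=\lfloor c_1n\delta_n^2\rfloor$ with $c_1$ small. Then $\operatorname{fat}(\sqrt{k/n})\ge\operatorname{fat}(\delta_n)\ge k$, and the second case of Proposition 6 applies when $c$ is small.

For parts 2 and 3, let $M$ be the constant of Theorem 2 for $K=2$. Take
$$k=\big\lfloor c_1\min\{n,\epsilon^{-q/2}\}\big\rfloor.$$
For small $c_1$ and large $n$, we have $M\le k\le n/M$ and $\operatorname{fat}(M\sqrt\epsilon)\ge2k+1$. Since $\epsilon\le\delta_n^2$, we also have $k/n\ge c_1\delta_n^2/2$. The conditions on $\epsilon$ therefore hold for small $c$. As $\sqrt{k/n}\asymp\psi_n(\epsilon)$, Theorem 2 gives part 2, and the first case of Proposition 6 completes part 3. ∎

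### A.8 Proof of Proposition 8

**The problem.** Let $x=(j,s)$, where the cell $j$ is uniform on $\{1,\dots,k\}$ and $s$ is independently uniform on $[-1/4,1/4]$. For a parameter $t\le1/16$, put $\gamma=t/6$, $g=1/2+s$ and $p=g+t$. The class consists of the functions $g+u_j$, with $u$ in the convex set
$$\mathcal U=\{u\in[-1/8,1/8]^k:\ \max u-\min u\le2\gamma\}.$$
Write $\operatorname{avg}$ for the average over cells. Integrating over $s$ gives
$$\text{hard churn}=2\operatorname{avg}|u_j|,\qquad\text{accuracy gain}=\operatorname{avg}(4tu_j-2u_j^2).\tag{10}$$
Let $N_j$ be the count in cell $j$. Let $\hat\theta_j\in[-1,1]$ be the mean of $y-g(x)$ there, taken to be zero if the cell is empty. A student minimizes $\sum_jN_j(u_j-\lambda\hat\theta_j)^2$ over $\mathcal U$.

**The parameters.** The variable $y-p$ is centered, bounded by 1, and has variance at least $7/64$. By comparing second and fourth moments, the mean of $N$ independent copies has expected absolute value at least an absolute constant times $N^{-1/2}$. Also $\mathbf P(1\le N_j\le4m)\ge1/3$. Hence there is an absolute $c_0\in(0,1]$ such that, with $a=c_0/\sqrt m$, the positive and negative parts satisfy $\mathbf E(\hat\theta_j)_\pm\ge2a-t$.

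Set $t=a/(36K^2)$, and choose $m$ so large that $6e^{-m}\le t$. Put
$$\alpha=\gamma a/K,\qquad\Gamma=t\alpha/3,\qquad\lambda_*=\alpha/(3t).$$
With probability tending to one:

- the fraction of empty cells is at most $2e^{-m}$;
- $\operatorname{avg}\hat\theta_j\le2t$ and $\operatorname{avg}(\hat\theta_j)_\pm\ge a$;
- the mean residual $\bar r$ over the whole sample is within $\gamma$ of $t$.

Indeed, replacing one example changes each of these averages by $O(1/k)$. Their variances therefore tend to zero by the Efron–Stein inequality.

**Blending.** A minimizer at $\lambda=1$ has $\min u\le\bar r\le\max u$, since otherwise a small common shift would lower its loss. So every $u_j$ is within $3\gamma=t/2$ of $t$. The blend has offsets $\lambda_*u_j\in[\alpha/6,\alpha/2]$, and $\alpha\le t$. By (10), its hard churn is at most $\alpha$ and its accuracy gain is at least $t\alpha/3$.

**Students with $\lambda>\gamma$.** Choose an interval $J\subseteq[-1/8,1/8]$ of length $2\gamma$ that contains all the $u_j$. Since $J^k\subseteq\mathcal U$, in every nonempty cell $u_j$ is the point of $J$ nearest to $\lambda\hat\theta_j$.

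If $\max J\ge\gamma$, then $u_j\ge\gamma\hat\theta_j$ whenever $\hat\theta_j>0$. Otherwise $\min J\le-\gamma$, and $u_j\le\gamma\hat\theta_j$ whenever $\hat\theta_j<0$. In either case the hard churn is at least $2\gamma a>K\alpha$.

**Students with $\lambda\le\gamma$.** Now $\lambda\hat\theta\in\mathcal U$. So $u_j=\lambda\hat\theta_j$ in the nonempty cells, and $|u_j|\le3\gamma$ in the empty ones. Thus $\operatorname{avg}u_j\le2\gamma t+6\gamma e^{-m}\le3\gamma t$. By (10), the accuracy gain is at most $12\gamma t^2=\Gamma/K$. ∎
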